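\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\egen}{\varepsilon_{\mathrm{gen}}}
\newcommand{\etest}{\varepsilon_{\mathrm{test}}}

\title{Increasingly Weighted Averaging Forgets Early Overfitting:\\ Tight Stability and Generalization Bounds for Strongly Convex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) often returns a weighted average of its iterates. Guo, Yan and Yang (2020) proved upper bounds for weights proportional to $t^\alpha$ and read them as a trade-off: a larger $\alpha$ helps optimization and harms generalization. We show that for smooth, strongly convex losses {\bf the worst-case generalization is ordered the opposite way}. For their algorithm, with $n$ examples, condition number $\kappa\gtrsim\alpha+1$ and $T\ge\tau=\lceil(\alpha+1)(\kappa+1)\rceil$ iterations, the worst-case uniform stability is
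\[
\frac{G^2}{\lambda}\left[\frac1n+\min\Big\{1,\frac\tau n\Big\}\frac1{\sqrt\tau}\Big(\frac\tau T\Big)^{\alpha+1}\right]
\]
up to absolute constants. Once $\kappa\gtrsim n\log n$, this is also the worst-case generalization error and excess testing error. We give the corresponding formula for every non-decreasing weight sequence. Among these, uniform averaging is the worst and the last iterate is the best. On a single run, the uniform average can have excess testing error $n^{-1/2-\epsilon}$ while an increasingly weighted average has $O(1/n)$, although both have optimization error $o(1/n)$.
\end{abstract}

\section{Introduction}
Let $\cS=(z_1,\dots,z_n)$ be independent samples from a distribution $\mathbb P$ on $\mathcal Z$, and let $\Omega$ be a closed convex set. The empirical and population risks of a loss $f$ are
\[
F_\cS(x)=\frac1n\sum_{i=1}^nf(x;z_i),\qquad F(x)=E_{z\sim\mathbb P}[f(x;z)].
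\]
We write $x_*$ for the minimizer of $F_\cS$ on $\Omega$. Starting from a fixed $x_1\in\Omega$, SGD draws independent uniform indices $i_t\in\{1,\dots,n\}$ and computes
\begin{equation}\label{eq:sgd}
x_{t+1}=\Pi_\Omega[x_t-\eta_t\nabla f(x_t;z_{i_t})],\qquad \bar x_T=\sum_{t=1}^Tw_tx_t,
\end{equation}
where $\Pi_\Omega$ is the Euclidean projection and the weights $w_t\ge0$ sum to one. Since $E[F_\cS(x_*)]\le\min_\Omega F$, the excess testing error satisfies
\begin{equation}\label{eq:decomp}
\underbrace{E[F(\bar x_T)]-\min_\Omega F}_{\etest}\ \le\ \underbrace{E[F_\cS(\bar x_T)-F_\cS(x_*)]}_{\eopt}+\underbrace{E[F(\bar x_T)-F_\cS(\bar x_T)]}_{\egen}.
\end{equation}

\citet{guo} studied both terms for polynomially increased weighted averaging (PIWA), that is, $w_t\propto t^\alpha$. For $\lambda$-strongly convex, $L$-smooth losses with values in $[0,1]$ and gradient bound $G$, they take $\eta_t=2(\alpha+1)/(\lambda t)$ and state the uniform stability bound
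\begin{equation}\label{eq:guo}
\frac{t_0}n+\frac{4G^2(\alpha+1)}{\lambda n},
\end{equation}
where $t_0$ is a burn-in time proportional to $\alpha+1$. They conclude that increasing weights generalize worse than uniform weights. This conclusion compares upper bounds, so we ask how the worst-case errors themselves depend on the weights.

Our answer has three parts. First, the second term of \eqref{eq:guo} can be replaced by $2G^2/(\lambda n)$, and the first by a quantity that decays like $T^{-(\alpha+1)}$. A three-dimensional example shows that no further improvement is possible. Second, when the burn-in lasts at least of order $n\log n$ steps, the improved bound is attained by the generalization error and the excess testing error. Third, when it lasts at most $n/2$ steps, the generalization error is $O(G^2/(\lambda n))$ up to a logarithm, even where the stability is much larger.

The reason is that the early step sizes exceed $2/L$. During this period SGD can move in a direction that is nearly free on the training set and costly on new data. Later iterates contract and forget this displacement, but an average retains it in proportion to the weight of the early iterates. As a result, the advantage of increasing weights, which is only logarithmic for the optimization error, is polynomial for the testing error.

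\section{Related work}
The optimization error of averaged SGD on strongly convex functions is well understood. Uniform averaging and the last iterate each lose a factor $\log T$ \citep{rakhlin,harvey}, while suffix averaging and polynomial weights attain $O(1/T)$ \citep{rakhlin,lacoste,shamir}. \citet{zhu} recently found the sharp leading constant for convex combinations of subgradient iterates. It is also known that uniform averaging forgets initial conditions slowly, and that large early steps cause transients \citep{bach,grimmer}. These results concern the objective from which SGD samples, and not the gap between training and testing.

\citet{hardt} introduced the stability analysis of SGD. For the last iterate with $\eta_t=1/(\lambda t)$, their Theorem 3.10 gives $(2G^2+L\sup f)/(\lambda n)$. Like \eqref{eq:guo}, it charges the whole range of the loss whenever the replaced example is drawn during the burn-in. Lower bounds for smooth losses with small steps appear in \citet{zhang22} and \citet{zhang23}. \citet{bassily} determined the stability of SGD on non-smooth convex losses, where each step can add order $\eta_t^2$ to the squared distance between two runs. Our upper bound combines that observation with the coupling of \citet{hardt}.

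Our generalization lower bound builds on constructions for non-smooth losses. Penalizing a random subset of the coordinates is due to \citet{shalev}. \citet{amir} used instability to steer gradient descent toward coordinates that the training set does not penalize. \citet{koren} recorded past examples in the SGD iterate, and showed that one pass without replacement can leave training error $\Omega(1/(\lambda\sqrt n))$. \citet{vansover} showed that SGD with replacement overfits non-smooth convex losses once it has seen every example, and we use their coupon-collector step.

What is new here is a construction that records and steers with smooth, strongly convex losses, for decaying step sizes down to the contraction threshold, and the resulting tight dependence on the weights. To our knowledge, neither the true size of the burn-in term nor the reversed ordering of averaging schemes was known.

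\section{Preliminaries}
An \emph{instance} consists of a dimension $d$, a set $\Omega\subseteq\mathbb R^d$, a point $x_1\in\Omega$, a loss $f$ and a distribution $\mathbb P$.

\begin{assumption}\label{as:main}
For every $z\in\mathcal Z$:\\
(i) $f(\cdot;z)$ is $\lambda$-strongly convex and has an $L$-Lipschitz gradient on $\mathbb R^d$;\\
(ii) $\|\nabla f(x;z)\|\le G$ for all $x\in\Omega$.
\end{assumption}

\begin{definition}
The uniform stability $\epsilon_{\mathrm{stab}}$ is the supremum of $E[f(\bar x_T;z)-f(\bar x_T';z)]$ over $z\in\mathcal Z$ and over datasets $\cS,\cS'\in\mathcal Z^n$ that differ in at most one position. Here $\bar x_T,\bar x_T'$ are the two outputs, and the expectation is over the indices.
\end{definition}

\begin{lemma}[\citealp{bousquet}; \citealp{hardt}, Theorem 2.2]\label{lem:gen}
$\egen\le\epsilon_{\mathrm{stab}}$.
\end{lemma}

Let $\Stab(w)$, $\Gen(w)$ and $\Test(w)$ be the suprema of $\epsilon_{\mathrm{stab}}$, $\egen$ and $\etest$ over all instances satisfying Assumption~\ref{as:main}, \emph{divided by $G^2/\lambda$}. Put $\kappa=L/\lambda$. For step sizes proportional to $1/\lambda$, replacing $f(x;z)$ by $\lambda G^{-2}f(Gx/\lambda;z)$ shows that these three quantities depend on $(\lambda,G,L)$ only through $\kappa$. All proofs therefore take $\lambda=1$, and $G=1$ unless stated otherwise.

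In these units $\|x-x'\|\le\|\nabla f(x;z)-\nabla f(x';z)\|\le2$ on $\Omega$. Also $f(x;z)-\min_\Omega f(\cdot;z)\le\frac12\|\nabla f(x;z)\|^2\le\frac12$ on $\Omega$, so requiring values in $[0,1]$ would change nothing. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\section{Main Theoretical Results}
Throughout, $n,T\ge2$ and $\kappa\ge3$. We run \eqref{eq:sgd} with
\[
\eta_t=\frac c{\lambda t}\quad(c\ge1),\qquad 0\le w_1\le\dots\le w_T,\qquad\sum_{t=1}^Tw_t=1.
\]
This covers uniform averaging, PIWA, suffix averaging, normalized exponential weights and the last iterate. The step size falls to the contraction threshold $2/(L+\lambda)$ at time $t_*$, and we call $\tau$ the burn-in time:
\[
t_*=\frac{c(\kappa+1)}2,\qquad\tau=\min\{T,\lceil t_*\rceil\}.
\]
The weights enter our results through one number,
\begin{equation}\label{eq:B}
B_w=\frac1{\sqrt\tau}\sum_{t=1}^Tw_t\pi_t,\qquad\text{where }\pi_t=\min\{1,\tau/t\}^c.
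\end{equation}
All proofs are in the appendix.

\subsection{Optimization Error}
\begin{lemma}\label{lem:opt}
Under Assumption~\ref{as:main}, $\displaystyle\eopt\le\frac{9cG^2(1+\ln T)}{\lambda T}$.
\end{lemma}

\noindent\textbf{Remark.} This is a routine variant of the results of \citet{shamir}, included for completeness. It shows that all the weights we consider have the optimal rate up to a logarithm.

\subsection{Uniform Stability}
We first bound the distance between two runs. Define
\[
R_t=\sqrt{\frac8t\Big(2+c\Big(1-\frac t{t_*}\Big)\Big)}\quad(t\le\tau),\qquad R_t=R_\tau\pi_t\quad(t>\tau).
\]
The radicand is positive because $c(\tau/t_*-1)\le c/t_*\le1/2$.

\begin{lemma}\label{lem:dev}
Suppose Assumption~\ref{as:main} holds with $\lambda=G=1$. There are numbers $N_t^j\ge0$, depending only on $c$ and the index sequence, with $\sum_{j=1}^nN_t^j\le2$ and $E[N_t^j]\le2/n$, for which the following holds. If two runs use the same indices on datasets that differ only in position $j$, then
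\[
\|x_t-x_t'\|\le N_t^j+R_t\,\mathbf 1\big[j\in\{i_1,\dots,i_{\tau-1}\}\big]\qquad(1\le t\le T).
\]
\end{lemma}

\begin{theorem}\label{thm:stab}
For all non-decreasing weights,
\[
\Stab(w)\le\frac2n+10\sqrt c\,\min\Big\{1,\frac\tau n\Big\}B_w.
\]
If $\tau\ge100c^2$, then, already in dimension at most three,
\[
\Stab(w)\gtrsim\frac1n+\min\Big\{1,\frac\tau n\Big\}B_w.
\]
\end{theorem}

\noindent\textbf{Remark.} For fixed $c$ the two bounds match. Since $\pi_t$ is non-increasing, $B_w$ is smallest for the last iterate, and by Chebyshev's sum inequality it is largest for uniform weights. For PIWA it is non-increasing in $\alpha$. This follows from the monotonicity lemma that \citet[Section 4]{guo} use for the optimization error, applied to the sequence $\pi_t$. For fixed $c\ge2$, fixed $\alpha$ and $T\ge2\tau$, the orders are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
weights & uniform & $t^\alpha$ with $\alpha+1<c$ & last half, or last iterate\\
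\midrule
$\sqrt\tau B_w$ & $\tau/T$ & $(\tau/T)^{\alpha+1}$ & $(\tau/T)^c$\\
\bottomrule
\end{tabular}
\end{center}
The case $c=1$ gives the tight form of Theorem 3.10 of \citet{hardt}. For $T\ge\kappa\ge200$, the last iterate has $\Stab\asymp1/n+\min\{1,\kappa/n\}\sqrt\kappa/T$, in place of $O(\kappa/n)$.

\subsection{Generalization Error}
An unstable algorithm need not overfit. The next theorem shows that SGD does overfit when the burn-in is long enough to visit every example.

\begin{theorem}\label{thm:long}
Suppose $\tau\ge100c\max\{c,n\ln n\}$. For all non-decreasing weights,
\[
\frac1n+B_w\ \lesssim\ \Gen(w),\ \Test(w)\ \le\ \frac{11}n+10\sqrt c\,B_w.
\]
Moreover, one instance, which does not depend on $w$, satisfies
\[
\min\{\egen,\etest\}\ge\frac{G^2}\lambda\Big(\frac{B_w}{1800}-\frac{10}n\Big)
\]
for all non-decreasing weights.
\end{theorem}

\noindent\textbf{Remark.} Fix $\alpha>0$ and $G=\lambda=1$. Take $c=2(\alpha+1)$, $\kappa=n\ln^2n$ and $T=\lceil\kappa\,n^{1/(2\alpha+2)}\rceil$, and let $n\to\infty$. On the instance of Theorem~\ref{thm:long}, two averages of the same iterates satisfy
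\[
\etest(\text{PIWA})=O\Big(\frac1n\Big),\qquad\etest(\text{uniform})=\Theta\bigg(\frac{n^{-\frac12-\frac1{2\alpha+2}}}{\ln n}\bigg).
\]
Both have $\eopt=o(1/n)$ by Lemma~\ref{lem:opt}. Running uniform averaging with $c=2$ instead leaves its worst-case order unchanged. For large $\alpha$ the exponent of the separation approaches $1/2$. This is the limit for worst-case generalization errors, because $1/(8n)\le\Gen(w)\le2/n+10\sqrt{c/n}$ by Theorem~\ref{thm:stab} and Lemma~\ref{lem:quad} below.

A long burn-in is necessary for this effect.

\begin{theorem}\label{thm:short}
Suppose Assumption~\ref{as:main} holds and $\tau\le n/2$. Then
\[
\egen\le\frac{5G^2}{\lambda n}+\frac{4\tau}n\,\eopt\le\frac{G^2}{\lambda n}\Big(5+36c\,\frac\tau T(1+\ln T)\Big).
\]
\end{theorem}

\noindent\textbf{Remark.} For $100c^2\le T=\tau\le n/2$ we get $\Gen(w)\lesssim c(\ln\tau)/n$, whereas $\Stab(w)\gtrsim\sqrt\tau/n$. Uniform stability therefore cannot give the right answer in this range.

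\subsection{Polynomial Weights}
For the algorithm of \citet{guo}, the factor $\sqrt c$ between our bounds disappears.

\begin{theorem}\label{thm:piwa}
Let $\alpha\ge0$, $w_t\propto t^\alpha$, $c=2(\alpha+1)$ and $T\ge(\alpha+1)(\kappa+1)$, so that $\tau=\lceil(\alpha+1)(\kappa+1)\rceil$. If $\kappa\ge400(\alpha+1)$, then
\[
\Stab(w)\asymp\frac1n+\min\Big\{1,\frac\tau n\Big\}\frac1{\sqrt\tau}\Big(\frac\tau T\Big)^{\alpha+1}.
\]
If also $\kappa\ge200n\ln n$, then
\[
\Gen(w)\asymp\Test(w)\asymp\frac1n+\frac1{\sqrt\tau}\Big(\frac\tau T\Big)^{\alpha+1}.
\]
\end{theorem}

\noindent\textbf{Remark.} The constants do not depend on $\alpha$. A larger $\alpha$ costs something only through the step size, which lengthens the burn-in. Apart from the rounding of $\tau$, the last display decreases in $\alpha$ as long as $\tau\le T/e$.

In \citet[Section 4.2.2]{guo}, the time in \eqref{eq:guo} is printed as $t_0=\max\{2(\alpha+1)G/\lambda,1\}$. With this value the bound does not involve $L$, and it is false: for fixed $\alpha$ and $T=\tau=n$, Theorem~\ref{thm:piwa} gives stability of order $n^{-1/2}$. Presumably $L$ was intended in place of $G$, which makes the first term of order $\tau/n$. For $\tau\le n$, the tight term is smaller than this by the factor $\sqrt\tau\,(T/\tau)^{\alpha+1}$.

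\subsection{Hard Instances}
The terms $1/n$ come from a standard mean-estimation example.

\begin{lemma}\label{lem:quad}
Already in dimension one, $\Stab(w)\ge\Gen(w)\ge1/(8n)$ and $\Test(w)\ge1/(32n)$.
\end{lemma}

The terms $B_w$ come from the following construction. Assume $\tau\ge100c^2$ and set
\[
\theta=\frac1{4\sqrt\tau},\qquad b=\frac c\tau+\theta^2,\qquad a=\frac c\tau+2\theta^2,\qquad\nu=\sqrt{2+\theta^2}.
\]
Let $J$ be a finite set. An example is a subset $z\subseteq J$, and $P_z$ is the projection of $\mathbb R^J$ onto the coordinates in $z$. For nonempty $A\subseteq J$, let $e_A=\mathbf 1_A/\sqrt{|A|}$. A model is a triple $x=(p,q,v)$ of vectors in $\mathbb R^J$, and
\[
\Omega=\{(p,q,v):\ p,q,v\ge0,\ \|p\|^2+\|q\|^2\le a^2,\ \|v\|\le\theta\},\qquad x_1=(ae_J,0,0).
\]
The projection onto $\Omega$ takes positive parts and then shrinks each of the blocks $(p,q)$ and $v$ radially if necessary.

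Let $h(s)=s^2/(2b)$ for $0\le s\le b$, and $h(s)=s-b/2$ for $s>b$. With the convex cone
\[
K_z=\{(p,q,v):\ |p_u-q_u|\le\theta v_u\text{ for all }u\notin z\},
\]
the loss is
\begin{equation}\label{eq:loss}
f(x;z)=\frac12\|x\|^2+h\big(\nu\operatorname{dist}(x,K_z)\big)+\frac{\|P_zp\|^2+\|P_zq\|^2}a+h(\|P_zv\|).
\end{equation}
While the steps are large, the second term makes the iterate jump between the blocks $p$ and $q$, and each jump pushes $v$ upward. The third term ends this oscillation on every coordinate that a sampled example contains. Thus $v$ keeps growing only on coordinates that no training example contains, and the last term charges for them on new examples.

For a point $x$ and an example $z$, define the residual $r\in\mathbb R^J$ by $r_u=(|p_u-q_u|-\theta v_u)_+$ for $u\notin z$, and $r_u=0$ for $u\in z$.

\begin{lemma}\label{lem:inst}
The loss \eqref{eq:loss} satisfies Assumption~\ref{as:main} with $\lambda=1$, $G=3$ and $L=\kappa$. Suppose step $t$ starts at $x_t\in\Omega$, uses the example $z$, and has residual $r$. Then:\\
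(i) if $t\le\tau$, the vectors $p_{t+1}$ and $q_{t+1}$ vanish on $z$;\\
(ii) if $t\ge c$, then $v_{t+1,u}=(1-\eta_t)v_{t,u}+\eta_t\theta\,r_u/\max\{b,\|r\|\}$ for every $u\notin z$.
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $A_t$ be the set of $u\in J$ that lie in none of the examples used in steps $1,\dots,t-1$. Suppose that $|A_{t+1}|\ge|A_t|/2$ for all $t$, and that $A_t=A$ for all $t\ge\lceil\tau/4\rceil$. Then
\[
\langle v_t,e_A\rangle\ge\frac\theta4\,\pi_t\qquad(\tau/2\le t\le T).
\]
\end{lemma}

\section{Conclusion}
We determined how the averaging weights affect the worst-case stability of SGD on smooth, strongly convex losses, and its worst-case generalization error when the burn-in is long. For a fixed step size schedule, moving weight toward later iterates costs at most a constant factor and can gain a polynomial one.

These are worst-case statements, and they do not contradict a trade-off observed on particular datasets. The effect comes from steps above $2/(L+\lambda)$, so a user who knows $L$ can also avoid it by capping the step size. We do not determine the generalization error for $n/2<\tau<100c\max\{c,n\ln n\}$, and the instance in Theorem~\ref{thm:long} has dimension exponential in $n$.

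\appendix

\section{Proof of Lemma~\ref{lem:opt}}
\textit{Proof.} Let $\xi_t=E[F_\cS(x_t)-F_\cS(x_*)]\ge0$ and $d_t=E\|x_t-x_*\|^2$. Non-expansiveness of the projection and strong convexity give $d_{t+1}\le(1-\eta_t)d_t-2\eta_t\xi_t+\eta_t^2$. Since $c\ge1$,
\[
\xi_t\le\frac{(t-1)d_t-td_{t+1}}{2c}+\frac c{2t},
\]
and therefore
\begin{equation}\label{eq:regret}
\sum_{s\le t}\xi_s\le\frac c2(1+\ln t).
\end{equation}

Fix $t$. For $j\le t$, put $H_j=\sum_{s=j}^t\eta_s$ and $M_j=H_j^{-1}\sum_{s=j}^t\eta_s\xi_s$. Using convexity with the reference point $x_j$ in place of $x_*$ gives $\sum_{s=j}^t\eta_s(\xi_s-\xi_j)\le\frac12\sum_{s=j}^t\eta_s^2$. Hence $M_j-\xi_j\le\eta_j/2$. For $t/2\le j<t$ it follows that
\[
M_{j+1}-M_j=\frac{\eta_j(M_j-\xi_j)}{H_{j+1}}\le\frac{2c}{t(t-j)}.
\]
By \eqref{eq:regret} and $H_{\lceil t/2\rceil}\ge c/2$, we have $M_{\lceil t/2\rceil}\le2c(1+\ln t)/t$. Summing the increments gives $\xi_t=M_t\le4c(1+\ln t)/t$.

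Monotonicity of the weights gives $w_t\le2/T$ for $t\le T/2$. We use \eqref{eq:regret} for these $t$ and the last bound for the others. By Jensen's inequality,
\[
\eopt\le\sum_tw_t\xi_t\le(1+8)\frac{c(1+\ln T)}T.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:dev}}
\textit{Proof.} Let $t_1=\max\{2,\lceil c\rceil\}$. Then $t_1\le c+1$ and $t_1\le\lceil t_*\rceil$.

\emph{One step.} Let $t\ge t_1$, so that $\eta_t\le1$. The function $\phi=f(\cdot;z)-\frac12\|\cdot\|^2$ is convex and $(\kappa-1)$-smooth. For $x,x'\in\Omega$, put $y=x-x'$ and $g=\nabla\phi(x)-\nabla\phi(x')$. Co-coercivity gives $\langle g,y\rangle\ge\|g\|^2/(\kappa-1)$. In particular $\|g\|\le\|g+y\|\le2$. After a gradient step on $f(\cdot;z)$, the squared distance between the two points is
\begin{align*}
\|(1-\eta_t)y-\eta_tg\|^2&\le(1-\eta_t)^2\|y\|^2+\eta_t\Big(\eta_t-\frac{2(1-\eta_t)}{\kappa-1}\Big)\|g\|^2\\
&=(1-\eta_t)^2\|y\|^2+\frac{\kappa+1}{\kappa-1}\,\eta_t^2\Big(1-\frac t{t_*}\Big)\|g\|^2.
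\end{align*}
The last term is at most $\zeta_t:=8\eta_t^2(1-t/t_*)_+$. Changing the example moves one of the updates by at most $2\eta_t$. Thus $\delta_t=\|x_t-x_t'\|$ satisfies
\begin{equation}\label{eq:rec}
\delta_{t+1}\le\sqrt{(1-\eta_t)^2\delta_t^2+\zeta_t}+2\eta_t\mathbf 1[i_t=j]\qquad(t\ge t_1).
\end{equation}

\emph{The sequence $R_t$.} We claim that
\begin{equation}\label{eq:env}
(1-\eta_t)^2R_t^2+\zeta_t\le R_{t+1}^2\qquad(t_1\le t<T).
\end{equation}
Suppose first that $t<\tau$, so that $t<t_*$. We have $2c(2-\eta_t)\ge2+c$. For $c\ge2$ this follows from $\eta_t\le1$, and for $1\le c\le2$ it follows from $\eta_t\le c/2$ and $(c-1)(c-2)\le0$. Therefore
\[
\eta_t(2-\eta_t)R_t^2\ge\frac{16c(2-\eta_t)}{t^2}+\zeta_t\ge\frac{8(2+c)}{t(t+1)}+\zeta_t=R_t^2-R_{t+1}^2+\zeta_t,
\]
which is \eqref{eq:env}. If $\tau\le t<T$, then $t\ge t_*$ and $\zeta_t=0$. In this case \eqref{eq:env} follows from Bernoulli's inequality in the form
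\begin{equation}\label{eq:bern}
1-\frac ct\le\Big(\frac t{t+1}\Big)^c.
\end{equation}

\emph{Conclusion.} Set $N_t^j=0$ for $t\le t_1$, and $N_{t+1}^j=(1-\eta_t)N_t^j+2\eta_t\mathbf 1[i_t=j]$ for $t\ge t_1$. By induction, $\sum_jN_t^j\le2$ and $E[N_t^j]\le2/n$.

For $t\le t_1$ we have $R_t^2=8((2+c)/t-c/t_*)\ge4$, so $\delta_t\le2\le R_t$. Now \eqref{eq:rec}, \eqref{eq:env} and the triangle inequality in $\mathbb R^2$ give $\delta_t\le R_t+N_t^j$ for all $t$, by induction.

If $j\notin\{i_1,\dots,i_{\tau-1}\}$, then $\delta_t=0$ for $t\le\tau$. For later $t$, \eqref{eq:rec} with $\zeta_t=0$ gives $\delta_t\le N_t^j$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:quad}}
\textit{Proof.} Take $\Omega=[-\frac12,\frac12]$, $x_1=0$ and $f(x;z)=\frac12(x-z)^2$, with $z$ uniform on $\{\pm\frac12\}$. If $\eta_t\ge1$, which holds for $t=1$, then $x_{t+1}=z_{i_t}$. Otherwise $x_{t+1}=(1-\eta_t)x_t+\eta_tz_{i_t}$. Hence $\bar x_T=\sum_i\gamma_iz_i$, where the $\gamma_i\ge0$ depend only on the indices and sum to $1-w_1\ge\frac12$.

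We have $F(x)-F_\cS(x)=\frac xn\sum_iz_i$ and $F(x)-\min F=x^2/2$. So $\egen=(1-w_1)/(4n)\ge1/(8n)$ and $\etest=\frac18E[\sum_i\gamma_i^2]\ge1/(32n)$. Lemma~\ref{lem:gen} gives the claim for $\Stab$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:inst}}
\textit{Proof.} The second term of \eqref{eq:loss} is the Moreau envelope of $\nu\operatorname{dist}(\cdot,K_z)$ with parameter $b/\nu^2$. It is therefore convex, $\nu$-Lipschitz and $(\nu^2/b)$-smooth. Likewise, the fourth term is convex, $1$-Lipschitz and $(1/b)$-smooth. The third is convex and $(2/a)$-smooth, and its gradient has norm at most $2$ on $\Omega$.

These three terms depend on disjoint sets of coordinates, so their sum is $(\nu^2/b)$-smooth. From $\tau\le t_*+1$ we get $\kappa-1\ge2(\tau-2c)/c$. Using $\tau\ge100c^2$,
\[
(\kappa-1)b\ge2\Big(1-\frac1{50c}\Big)\Big(1+\frac1{16c}\Big)\ge2+\frac1{13c}\ge\nu^2.
\]
Thus $f(\cdot;z)$ is $1$-strongly convex and $\kappa$-smooth. On $\Omega$ we have $\|x\|\le a+\theta\le\frac1{10}$, so the gradient has norm at most $\frac1{10}+\sqrt{\nu^2+5}\le3$.

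Next we compute the gradient of the second term at a point with $v\ge0$. Let $\sigma_u=\operatorname{sign}(p_u-q_u)$. The projection onto $K_z$ subtracts $r_u\nu^{-2}(\sigma_u,-\sigma_u,-\theta)$ from $(p_u,q_u,v_u)$. Indeed, this is the projection onto the violated half-space, and the result lies in the cone because $v_u$ remains non-negative. Hence $\nu\operatorname{dist}(x,K_z)=\|r\|$, and the gradient of the second term in $(p_u,q_u,v_u)$ is
\begin{equation}\label{eq:grad}
\frac{r_u}{\max\{b,\|r\|\}}\,(\sigma_u,-\sigma_u,-\theta).
\end{equation}

(i) On $z$, the gradient step multiplies $p$ and $q$ by $1-\eta_t-2\eta_t/a$. This factor is negative because $2\eta_t\ge2c/\tau\ge a$. The projection then sets these entries to zero.

(ii) Put $\tilde v=(1-\eta_t)v_t+\eta_t\theta r/\max\{b,\|r\|\}$. Since $\eta_t\le1$, we have $\tilde v\ge0$ and $\|\tilde v\|\le\theta$. Before the projection, the $v$-block equals $\tilde v$ outside $z$ and is at most $\tilde v$ on $z$. Its positive part therefore has norm at most $\theta$, and no radial shrinking occurs.\hfill$\square$

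\section{Proof of Lemma~\ref{lem:drift}}
\textit{Proof.} Let $k=\lceil\tau/4\rceil\ge c$ and $m=\lfloor c/a\rfloor=\lfloor\tau/(1+\frac1{8c})\rfloor$. Then $m<\tau$, and
\begin{equation}\label{eq:m}
m-2c\ge\tau-\frac\tau{8c}-3c\ge\tau\Big(1-\frac1{3c}\Big).
\end{equation}
In particular $m\ge2\tau/3$. Write $e_t=e_{A_t}$ and $s_t=\langle v_t,e_t\rangle\in[0,\theta]$.

\emph{The oscillation.} We show by induction that for $t\le m+1$,
\begin{equation}\label{eq:inv}
(p_t,q_t)\in\{(ae_t,0),(0,ae_t)\}\quad\text{and}\quad v_t\text{ is constant on }A_t.
\end{equation}
This holds for $t=1$. Assume it for some $t\le m$. By symmetry we may take $(p_t,q_t)=(ae_t,0)$. Let $z$ be the example used at step $t$, and let $\rho=\sqrt{|A_{t+1}|/|A_t|}\in[1/\sqrt2,1]$.

The restriction of $e_t$ to the complement of $z$ is $\rho e_{t+1}$. So the residual is $r=\rho(a-\theta s_t)e_{t+1}$, where $a-\theta s_t\ge a-\theta^2=b$. Consequently
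\[
\frac r{\max\{b,\|r\|\}}=g\,e_{t+1}\qquad\text{for some }g\in[\rho,1].
\]
We have $\eta_tg\ge a$. If $\rho=1$, this follows from $t\le c/a$. If $\rho<1$, then $t\le k-1<\tau/4$, and $\eta_tg\ge4c/(\sqrt2\,\tau)\ge a$.

Consider the point before projection. By \eqref{eq:grad}, its $p$-block outside $z$ is $((1-\eta_t)\rho a-\eta_tg)e_{t+1}\le0$. On $z$ this block is also non-positive, as in Lemma~\ref{lem:inst}(i). Its $q$-block is $\eta_tg\,e_{t+1}$, which has norm at least $a$. The projection thus gives $(p_{t+1},q_{t+1})=(0,ae_{t+1})$. All entries of $v$ on $A_{t+1}$ receive the same update. This proves \eqref{eq:inv}.

\emph{Growth of $v$.} For $k\le t\le m$ we have $\rho=g=1$. Lemma~\ref{lem:inst}(ii) gives
\[
\theta-s_{t+1}=(1-\eta_t)(\theta-s_t)\le(1-1/t)(\theta-s_t).
\]
Since $\tau\ge100$, for $\tau/2\le t\le m$ we obtain $\theta-s_t\le\theta\frac{k-1}{t-1}\le\frac35\theta$. Thus $s_t\ge\frac25\theta$, which proves the claim in this range.

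\emph{Decay of $v$.} For $t\ge m$, the examples used are disjoint from $A$. So Lemma~\ref{lem:inst}(ii) gives $s_{t+1}\ge(1-c/t)s_t$, whatever $p_t$ and $q_t$ are. For $t>m$,
\[
\prod_{i=m}^{t-1}\Big(1-\frac ci\Big)\ge\exp\Big(-\sum_{i=m}^{t-1}\frac c{i-c}\Big)\ge\Big(\frac{m-2c}t\Big)^c\ge\frac23\Big(\frac\tau t\Big)^c,
\]
where the last step uses \eqref{eq:m} and Bernoulli's inequality. Hence $s_t\ge\frac4{15}\theta\pi_t\ge\frac14\theta\pi_t$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:stab}}
\textit{Proof.} \emph{Upper bound.} A given index is drawn before step $\tau$ with probability at most $\min\{1,\tau/n\}$. Each loss is $1$-Lipschitz on $\Omega$, so Lemma~\ref{lem:dev} gives
\begin{equation}\label{eq:upper}
\Stab(w)\le\frac2n+\min\Big\{1,\frac\tau n\Big\}\sum_{t=1}^Tw_tR_t.
\end{equation}
For $t\le\tau$ we have $R_t\le5\sqrt{c/t}$. Chebyshev's sum inequality gives $\sum_{t\le\tau}w_tt^{-1/2}\le2\tau^{-1/2}\sum_{t\le\tau}w_t$. For $t>\tau$ we have $R_t\le5\sqrt{c/\tau}\,\pi_t$. Together these give $\sum_tw_tR_t\le10\sqrt c\,B_w$.

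\emph{Lower bound.} Monotonicity of the weights gives $\sum_{t<\tau/2}w_t\le\sum_{\tau/2\le t\le\tau}w_t$, and so
\begin{equation}\label{eq:half}
\theta\sum_{t\ge\tau/2}w_t\pi_t\ge\frac{B_w}8.
\end{equation}
Use \eqref{eq:loss} with $|J|=1$. Run SGD with the same indices on $\cS=(\emptyset,\dots,\emptyset)$ and $\cS'=(J,\emptyset,\dots,\emptyset)$.

Add to $\mathcal Z$ two test examples with losses $f_\pm(x)=\frac12\|x\|^2\pm v$. They satisfy Assumption~\ref{as:main} with the same constants, and
\[
[f_+(\bar x_T)-f_+(\bar x_T')]+[f_-(\bar x_T')-f_-(\bar x_T)]=2(\bar v_T-\bar v_T').
\]
Hence $\epsilon_{\mathrm{stab}}\ge E[\bar v_T-\bar v_T']$.

On $\cS$, Lemma~\ref{lem:drift} gives $v_t\ge\theta\pi_t/4$ for $t\ge\tau/2$. Also $v_{t+1}\ge(1-\eta_t)_+v_t$ for every $t$, by Lemma~\ref{lem:inst}(ii). Let $\sigma$ be the first step that draws index $1$, with $\sigma=\infty$ if there is none. Put $\ell=\lfloor\tau/16\rfloor\ge\tau/20\ge c$.

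Suppose $\sigma<\tau$. By Lemma~\ref{lem:inst}(i), $p'_{\sigma+1}=q'_{\sigma+1}=0$. From then on the residual is zero and these two entries stay zero. Hence $v'_{t+1}\le(1-\eta_t)_+v_t'$ for $t\ge\sigma$. The runs agree up to time $\sigma$, so $v_t'\le v_t$ for all $t$.

If moreover $\sigma\le\ell$, then \eqref{eq:bern} gives $v_t'\le\theta(\ell/t)^c\le\theta\pi_t/8$ for $t\ge\tau/2$. By \eqref{eq:half}, $\bar v_T-\bar v_T'\ge B_w/64$. This event has probability at least $1-e^{-\ell/n}\ge\frac1{40}\min\{1,\tau/n\}$.

Finally, if $\sigma\ge\tau$, then Lemma~\ref{lem:dev}, rescaled to $G=3$, gives $|v_t-v_t'|\le3N_t^1$. Since $G^2/\lambda=9$, the three cases yield
\[
9\,\Stab(w)\ge\frac1{2560}\min\Big\{1,\frac\tau n\Big\}B_w-\frac6n.
\]
Lemma~\ref{lem:quad} gives $1/n\le8\,\Stab(w)$, which completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:long}}
\textit{Proof.} Let $M=\max\{c,n\ln n\}$, so that $T\ge100cM$. The functions $(1+\ln s)/s$ and $(6+2\ln s)/s$ decrease on $[1,\infty)$. Therefore
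\[
\frac{c(1+\ln T)}T\le\frac{6+2\ln M}{100M}\le\frac{6+4\ln n}{100\,n\ln n}\le\frac1n.
\]
By Lemma~\ref{lem:opt}, every instance satisfies
\begin{equation}\label{eq:optsmall}
\eopt\le\frac{9G^2}{\lambda n}.
\end{equation}
The upper bounds now follow from Theorem~\ref{thm:stab}, Lemma~\ref{lem:gen} and \eqref{eq:decomp}.

For the lower bounds, use \eqref{eq:loss} with $J=\{0,1\}^{2n}$. Let $\mathbb P$ be uniform on the $2n$ half-cubes $z^{(j)}=\{u\in J:u_j=1\}$. Every loss is non-negative and vanishes at $0\in\Omega$. Hence
\begin{equation}\label{eq:zero}
\etest=E[F(\bar x_T)],\qquad\egen=\etest-\eopt.
\end{equation}

\emph{The size of $\bar v_T$.} Each step either halves $A_t$ or leaves it unchanged. Since $\lceil\tau/4\rceil-1\ge2n\ln n$, all $n$ indices are drawn before step $\lceil\tau/4\rceil$ with probability at least $1-n\cdot n^{-2}\ge\frac12$. On this event Lemma~\ref{lem:drift} applies. With $v_t\ge0$ and \eqref{eq:half}, it gives $\|\bar v_T\|\ge\langle\bar v_T,e_A\rangle\ge B_w/32$. Thus $E\|\bar v_T\|\ge B_w/64$.

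\emph{Its cost on new examples.} At least $n$ of the half-cubes do not occur in $\cS$. Let $z^{(j)}$ be one of them. Flipping the $j$-th bit permutes $J$, and this permutation preserves $x_1$, $\Omega$ and every training loss. It therefore fixes every iterate. Since it exchanges $z^{(j)}$ with its complement, $\|P_{z^{(j)}}\bar v_T\|=\|\bar v_T\|/\sqrt2$.

Keep only the last term of \eqref{eq:loss}, and use $h(s)\ge s-b/2$ and $b\le2c/\tau\le1/n$. This gives
\[
\etest\ge\frac12\Big(\frac{E\|\bar v_T\|}{\sqrt2}-\frac b2\Big)\ge\frac{B_w}{200}-\frac1n.
\]
By \eqref{eq:zero} and \eqref{eq:optsmall} with $G=3$, we also have $\egen\ge B_w/200-82/n$. Dividing by $G^2/\lambda=9$ proves the last claim of the theorem, as the instance does not depend on $w$. Lemma~\ref{lem:quad} absorbs the terms of order $1/n$ and gives $\Gen(w),\Test(w)\gtrsim1/n+B_w$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:short}}
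\textit{Proof.} We treat the examples that are not drawn during the burn-in as a nearly fresh sample. A related idea appears in the analysis of sampling with replacement by \citet{koren}.

Condition on the index sequence, so that expectations are over the data. Let $U=\{1,\dots,n\}\setminus\{i_1,\dots,i_{\tau-1}\}$ and $\gamma=2\tau/n$. Then $|U|\ge n/2$ and $(n-|U|)/|U|\le\gamma$. A subscript $U$ denotes an average over $j\in U$, and a subscript $\cS$ denotes an average over all $j$.

For $j\in U$, replace $z_j$ by an independent copy and call the new output $\bar x_T^j$. Then $E[f(\bar x_T^j;z_j)]=E[F(\bar x_T)]$. Lemma~\ref{lem:dev} gives $\|\bar x_T^j-\bar x_T\|\le\sum_tw_tN_t^j$. Averaging over $U$ yields
\begin{equation}\label{eq:holdout}
E[F(\bar x_T)-F_U(\bar x_T)]\le\frac2{|U|}\le\frac4n.
\end{equation}

It remains to compare $F_U$ with $F_\cS$. Let $g_j=\nabla f(x_*;z_j)$ and
\[
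D_j=f(\bar x_T;z_j)-f(x_*;z_j)-\langle g_j,\bar x_T-x_*\rangle\ge\tfrac12\|\bar x_T-x_*\|^2.
\]
Optimality of $x_*$ gives $D_\cS\le F_\cS(\bar x_T)-F_\cS(x_*)$. Non-negativity of the $D_j$ gives $D_U\le(1+\gamma)D_\cS$. By Young's inequality,
\begin{align*}
F_U(\bar x_T)-F_\cS(\bar x_T)&=F_U(x_*)-F_\cS(x_*)+\langle g_U-g_\cS,\bar x_T-x_*\rangle+D_U-D_\cS\\
&\le F_U(x_*)-F_\cS(x_*)+\frac{\|g_U-g_\cS\|^2}{2\gamma}+2\gamma D_\cS.
\end{align*}
The pairs $(f(x_*;z_j),g_j)$ are exchangeable, because $x_*$ is a symmetric function of the data. In the terms that involve only these pairs, we may therefore replace $U$ by a uniformly random set of the same size. The mean and variance formulas for sampling without replacement give
\[
E[F_U(x_*)-F_\cS(x_*)]=0,\qquad E\|g_U-g_\cS\|^2\le\frac{n-|U|}{|U|(n-1)}\le\frac{2\gamma}n.
\]
Adding \eqref{eq:holdout} and averaging over the indices gives $\egen\le5/n+2\gamma\,\eopt$. The second inequality of the theorem follows from Lemma~\ref{lem:opt}.\hfill$\square$

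\section{Proof of Theorem~\ref{thm:piwa}}
\textit{Proof.} Put $\beta=\alpha+1$, so that $c=2\beta$ and $T\ge\tau\ge\beta$. The first hypothesis on $\kappa$ gives $\tau\ge100c^2$, and the second gives $\tau\ge100cn\ln n$. We use the integral bounds
\[
\sum_{t\le M}t^{\gamma-1}\le\frac{M^\gamma}\gamma+M^{\gamma-1}\quad(\gamma>0),\qquad\sum_{t\le M}t^{\beta-1}\ge\frac{M^\beta}\beta.
\]
They give $B_w\ge\tau^{-1/2}\sum_{t\le\tau}w_t\ge\frac12\tau^{-1/2}(\tau/T)^\beta$. The lower bounds therefore follow from Theorems~\ref{thm:stab} and~\ref{thm:long}.

For the upper bounds we estimate $\sum_tw_tR_t$ more carefully. Let $t\le\tau$. Since $\tau\ge t_*$, we have $1-t/t_*\le\ln(\tau/t)$, and so $2+c(1-t/t_*)\le4(\tau/t)^{c/4}$. Using $\beta\ge1$, we obtain
\[
R_t\le\frac6{\sqrt\tau}\Big(\frac\tau t\Big)^{3\beta/4}\quad(t\le\tau),\qquad R_t\le\frac6{\sqrt\tau}\Big(\frac\tau t\Big)^{2\beta}\quad(t>\tau).
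\]
It follows that
\[
\sum_{t=1}^Tw_tR_t\le\frac\beta{T^\beta}\cdot\frac6{\sqrt\tau}\bigg(\tau^{3\beta/4}\sum_{t\le\tau}t^{\beta/4-1}+\tau^{2\beta}\sum_{t>\tau}t^{-\beta-1}\bigg)\le\frac{36}{\sqrt\tau}\Big(\frac\tau T\Big)^\beta.
\]
Substituting this into \eqref{eq:upper} bounds $\Stab(w)$. Lemma~\ref{lem:gen} then bounds $\Gen(w)$, and \eqref{eq:decomp} with \eqref{eq:optsmall} bounds $\Test(w)$.\hfill$\square$

\end{document}
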